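# Second-Order Certificates against Adversarial Attacks with Width-Independent Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A second-order certificate uses a bound on the curvature of a classifier to prove that no adversarial example lies near an input. Singla and Feizi obtain one from a Lagrangian dual, which they solve for multipliers $\eta\le 1/K$, where $K$ is a global bound on the Hessian. For deep networks, their bound and its later refinements can exceed the best bound allowed by the weights by an arbitrary factor. In this paper, we replace the global hypothesis by a semidefinite test at a single point. For $L$ layers of any width, the test certifies the dual for all $\eta\le 1/(2\cdot 8^{L-2}m^*)$, where $m^*$ is the best bound on negative curvature that the weights allow. It also succeeds wherever the earlier global bounds do. This range is optimal up to the depth factor, because evaluating the dual at $\eta=(1+\delta)/m^*$ is NP-hard. Under the Exponential Time Hypothesis, no polynomial-time global curvature bound has a width-independent guarantee, even for three layers. Finally, we give a global bound that is never larger than the earlier ones and is within $7\cdot 8^{L-2}N^{1/3}$ of optimal at width $N$.

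## 1. Introduction

A small change to the input of an accurate neural network can change its prediction [16]. A robustness certificate rules this out within a stated distance. For smooth activations, Singla and Feizi [15] introduced the Curvature-based Robustness Certificate (CRC). Their Theorem 1 shows that a global bound on the Hessian makes a Lagrangian convex for a range of multipliers, and gives a condition under which the certificate is exact. Their Theorem 4 supplies such a bound for deep networks. Tighter bounds were given in [5, 14], but none of them has a guarantee on how much of the range is lost.

In this work, we improve both theorems and prove such guarantees. The benchmark is the worst curvature of the network over all choices of its biases. No bound computed from the weight matrices and the activation can be smaller.

The Hessian of a deep network couples a forward Jacobian with a backpropagated gradient. We show that the joint worst case of the two is hard to approximate, and that a certificate does not need it. The Taylor remainder at a point $u$, which we call the anchor, has an exact expression in which the gradients are evaluated at $u$ only. What remains is a forward problem. Grothendieck's inequality, applied once per layer, solves it up to a factor that does not depend on the width.

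**Table 1.** Guarantees for $L\ge3$ layers and width $N$. The benchmarks $m^*$ and $K^*$ are defined in Section 3.

| | CRC with the global bounds of [15, 5, 14] | This paper |
|---|---|---|
| What is verified? | a Hessian bound at every point | $\eta\kappa(u)\le1$ at one point |
| Fraction of the range $\eta\le1/m^*$ covered | arbitrarily small | at least $1/(2\cdot8^{L-2})$ |
| Global bound divided by $K^*$ | unbounded | at most $7\cdot8^{L-2}N^{1/3}$ |

Our contributions are these:

- We give a polynomial-time certificate that contains CRC and has a width-independent guarantee (Theorem 1).
- We give a global curvature bound that dominates those of [15, 5, 14] on fully connected networks and has a proven approximation ratio (Theorem 2).
- We prove that the range in Theorem 1 is optimal up to the depth factor unless P = NP. Under the Exponential Time Hypothesis (ETH), no efficient global curvature bound can give CRC the same guarantee (Theorem 3).

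## 2. Related work

Certificates have been built from linear relaxations [19], semidefinite relaxations [12] and randomized smoothing [4]. For ReLU networks, Chiu and Zhang [3] use semidefinite duality to certify solutions found by nonconvex optimization.

The closest works are the curvature-based ones. Sharifi and Fazlyab [14] localize the bound of [15] and insert better Lipschitz estimates into it. Entesari, Sharifi and Fazlyab [5] bound curvature through a composition rule. They also introduce *anchored* constants, in which one of the two compared points is fixed, and we borrow this idea and its name. Their anchor is the clean input, and their rule keeps global Lipschitz constants for the later layers. Our anchor is a minimizer of the Lagrangian, and we use the exact gradients of the later layers. More recent work bounds third derivatives [6] or treats Lipschitz-parametrized architectures [18].

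Our relaxation uses the slope constraints of LipSDP [8], centered as in LipLT [7]. Wang, Prakriya and Jha [17] used Grothendieck-type inequalities to prove approximation ratios for Lipschitz estimation in two-layer networks. Lemma 2 gives a ratio at every depth, which to our knowledge is new. Its one-layer step follows Krivine's lattice form of Grothendieck's inequality [10]. The telescoping in Lemma 1 parallels the adjoint argument for sufficient conditions in optimal control [11].

## 3. Notation

We use the network model of [15]. There are $L\ge2$ layers, with $a^{(0)}=x\in\mathbb R^D$ and
$$z^{(I)}=W^{(I)}a^{(I-1)}+b^{(I)}\in\mathbb R^{N_I},\qquad a^{(I)}=\sigma(z^{(I)}).$$
The margin between the true class and the attack target is $f(x)=w^Ta^{(L-1)}(x)+\text{const}$. The input $x^{(0)}$ satisfies $f(x^{(0)})>0$. We put $N=\max_{1\le I<L}N_I$, and sums over $I$ run from $1$ to $L-1$. Unmarked norms are Euclidean or operator norms, and $A_j$ is row $j$ of a matrix $A$.

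The activation $\sigma$ is $C^2$ and not affine, with $\sigma'$ and $\sigma''$ bounded. Let $\alpha,\beta$ be the infimum and supremum of $\sigma'$, and let $h_L,h_U$ be those of $\sigma''$. Since $\sigma'$ is bounded, $h_L\le0\le h_U$. Put
$$g=\max(|\alpha|,|\beta|),\quad h=\max(-h_L,h_U),\quad c=\tfrac{\alpha+\beta}2,\quad \tau=\tfrac{\beta-\alpha}2,\quad \omega(t)=\max(-h_Lt,-h_Ut).$$
The function $\omega$ is convex, and $0\le\omega(t)\le h|t|\le\omega(t)+\omega(-t)$.

A *slope pattern* $s$ assigns a number $s^{(I)}_j\in[\alpha,\beta]$ to each hidden neuron. It defines
$$B^{(1)}=W^{(1)},\qquad B^{(I+1)}=W^{(I+1)}\operatorname{diag}(s^{(I)})B^{(I)},$$
$$F^{(L-1)}=w,\qquad F^{(I-1)}=(W^{(I)})^T\operatorname{diag}(s^{(I)})F^{(I)}.$$
Thus $B^{(I)}(s)$ depends only on slopes below layer $I$, and $F^{(I)}(s)$ only on slopes above it. For the pattern $s^{(I)}=\sigma'(z^{(I)}(x))$ we write $B^{(I)}(x)$ and $F^{(I)}(x)$. Then $F^{(0)}(x)=\nabla f(x)$, and Lemma 1 of [15] states that
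$$v^T\nabla^2f(x)\,v=\sum_{I,j}F^{(I)}_j(x)\,\sigma''\big(z^{(I)}_j(x)\big)\,\big(B^{(I)}(x)v\big)_j^2.\tag{1}$$

The negative curvature of $f$ and the two benchmarks are
$$m_f=\sup_x\lambda_{\max}(-\nabla^2f(x)),\qquad m^*=\sup_b m_f,\qquad K^*=\sup_{b,x}\|\nabla^2f(x)\|,$$
where $b$ ranges over all biases. Clearly $m_f\le m^*\le K^*$.

In statements about running time, the data are rational. We assume that $\sigma$, $\sigma'$ and the constants $\alpha,\beta,h_L,h_U$ can be evaluated to any number of bits in polynomial time, as they can for sigmoid, tanh and softplus.

## 4. Using an anchor to solve the attack and certificate problems

Let $R^*$ be the distance from $x^{(0)}$ to the decision boundary $\{f=0\}$. As in [15], define
$$\Phi_\eta(x)=\tfrac12\|x-x^{(0)}\|^2+\eta f(x),\qquad d(\eta)=\min_x\Phi_\eta(x).$$
The minimum exists because $f$ is Lipschitz. Weak duality gives $d(\eta)\le (R^*)^2/2$, so every positive lower bound on $d(\eta)$ is a certificate.

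In Section 5 we define a number $\kappa(u)$, the value of a semidefinite program, such that
$$f(x)\ge f(u)+\nabla f(u)^T(x-u)-\tfrac12\kappa(u)\|x-u\|^2\qquad\text{for all }x,u.\tag{2}$$
Put $\bar\kappa=\sup_u\kappa(u)$. This supremum appears in the analysis and is never computed.

**Theorem 1.** *Let $\eta>0$ and $u\in\mathbb R^D$.*

*(a) If $\eta\kappa(u)<1$, then*
$$d(\eta)\ge\Phi_\eta(u)-\frac{\|\nabla\Phi_\eta(u)\|^2}{2(1-\eta\kappa(u))}.$$

*(b) If $\eta\kappa(u)\le1$ and $\nabla\Phi_\eta(u)=0$, then $d(\eta)=\Phi_\eta(u)$, and $u$ minimizes $f$ on the ball of radius $\|u-x^{(0)}\|$ around $x^{(0)}$. If also $f(u)=0$, then $R^*=\|u-x^{(0)}\|$.*

*(c) For all widths, weights and biases,*
$$\bar\kappa\le2\cdot8^{L-2}\,m^*.$$
*If $\eta\bar\kappa\le1$, then $\Phi_\eta$ is convex and each of its minimizers satisfies the first two hypotheses of (b).*

*(d) Given the network, $x^{(0)}$, $\eta$ and $\varepsilon\in(0,1)$, one can compute $\underline d\in[-\infty,d(\eta)]$ in time polynomial in the input size and $\log(1/\varepsilon)$, such that $\underline d\ge d(\eta)-\varepsilon$ whenever $\eta\bar\kappa\le1-\varepsilon$.*

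The proof is in Appendix A.1. Parts (a) and (b) follow from (2) and do not require $\Phi_\eta$ to be convex. Part (b) extends the exactness statements of Theorems 1 and 2 of [15]. The main work is in (c), which combines Lemmas 2 and 3 below.

**Definition 1 (Anchored Robustness Certificate).** ARC is the supremum of $\sqrt{2\underline d}$ over the positive lower bounds $\underline d\le d(\eta)$ given by (a) and (b), as $\eta$ and $u$ vary.

With the bound $\nabla^2f\succeq-K\mathbf I$, the dual in [15] has value $\max_{0\le\eta\le1/K}d(\eta)$, since negative multipliers give negative values. By (c), ARC certifies at least this value for every $K\ge\bar\kappa$. Theorem 2 shows that the global bounds of [15, 5, 14] all satisfy $K\ge\bar\kappa$.

The search over $\eta$ needs no knowledge of $\bar\kappa$. Every output of (d) is valid, so one can run it on a geometric grid and keep the best. Little is lost on the grid: $d$ is concave with $d(0)=0$, so $d((1-\varepsilon)\eta)\ge(1-\varepsilon)d(\eta)$.

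## 5. Curvature bounds for deep networks

### 5.1 Closed form expression for the Taylor remainder

**Lemma 1.** *For $x,u\in\mathbb R^D$, let $\Delta^{(I)}=z^{(I)}(x)-z^{(I)}(u)$. There are numbers $e^{(I)}_j\in[h_L,h_U]$ such that*
$$f(x)-f(u)-\nabla f(u)^T(x-u)=\tfrac12\sum_{I,j}F_j^{(I)}(u)\,e^{(I)}_j\,\big(\Delta_j^{(I)}\big)^2.$$
*Moreover, there is a slope pattern $s$ with $\Delta^{(I)}=B^{(I)}(s)(x-u)$ for every $I$.*

The proof is in Appendix A.2. Integrating (1) from $u$ to $x$ would involve $F^{(I)}$ along the whole segment. Here it appears only at $u$, where one backward pass computes it.

### 5.2 Anchored curvature bounds

We relax the increments $\Delta^{(I)}_j$ from numbers to vectors.

**Definition 2 (Signals).** A *signal* for the chain $W^{(1)},\dots,W^{(L-1)}$ is a family of matrices, with a common number of columns, such that
$$A^{(0)}=V,\quad\|V\|_F\le1,\quad Z^{(I)}=W^{(I)}A^{(I-1)},\quad A^{(I)}=cZ^{(I)}+U^{(I)},\quad\|U^{(I)}_j\|\le\tau\|Z^{(I)}_j\|.$$
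Let $\mathcal Q$ be the set of arrays $q^{(I)}_j=\|Z^{(I)}_j\|^2$ that arise from signals.

The squared constraints and the entries of $q$ are linear in the Gram matrix of the rows of $V,U^{(1)},U^{(2)},\dots$. Hence $\mathcal Q$ is compact and convex, and linear optimization over it is a semidefinite program. Signals with one column show that
$$\big((B^{(I)}(s)v)_j^2\big)_{I,j}\in\mathcal Q\qquad\text{for every }s\text{ and }\|v\|\le1.\tag{3}$$

**Definition 3 (Anchored curvature bound).**
$$\kappa(u)=\max_{q\in\mathcal Q}\ \sum_{I,j}\omega\big(F^{(I)}_j(u)\big)\,q^{(I)}_j.$$

Since $te\ge-\omega(t)$ for $e\in[h_L,h_U]$, Lemma 1 and (3) prove (2). For $L=2$, $\kappa(u)$ is the magnitude of the lower bound in Theorem 3 of [15], so the gain is for $L\ge3$.

The next lemma bounds the loss from using vectors. Let $K_G<1.783$ be the real Grothendieck constant [10], and put
$$\gamma_I=\sqrt{\pi/2}\,(1+K_G)^{I-1},\qquad\text{so that}\qquad\gamma_I^2\le\tfrac\pi2\,8^{I-1}.$$

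**Lemma 2.** *For any chain of matrices, any $q\in\mathcal Q$, any level $I$ and any vector $\lambda\ge0$,*
$$\sum_j\lambda_j\sqrt{q^{(I)}_j}\le\gamma_I\max_{s,\ \|v\|\le1}\sum_j\lambda_j\big|(B^{(I)}(s)v)_j\big|,\tag{4}$$
$$\sum_j\lambda_j\,q^{(I)}_j\le\gamma_I^2\max_{s,\ \|v\|\le1}\sum_j\lambda_j\,(B^{(I)}(s)v)_j^2.\tag{5}$$

The proof is in Appendix A.3. The lemma also applies to Lipschitz estimation. Taking $\lambda\equiv1$ at the output layer shows that the primal form of LipSDP is within $\gamma_L$ of the formal global Lipschitz constant of [17], at any width.

The last ingredient is that each layer's worst case is approached by some choice of biases.

**Lemma 3.** *For every hidden layer $I$, slope pattern $s$ and $\|v\|\le1$,*
$$\sum_j\omega\big(F_j^{(I)}(s)\big)(B^{(I)}(s)v)_j^2\le m^*,\qquad h\sum_j\big|F_j^{(I)}(s)\big|\,(B^{(I)}(s)v)_j^2\le2K^*.$$

The proof is in Appendix A.4.

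### 5.3 Global curvature bounds

For a bound that does not depend on $u$, we also relax the backward pass. Apply Definition 2 to the chain $w,(W^{(L-1)})^T,\dots,(W^{(2)})^T$, whose input dimension is one. Let $p^{(I)}_j$ be the squared row norms at level $L-I$, and let $\mathcal P$ be the set of these arrays. By (3), $(F_j^{(I)}(s)^2)_{I,j}\in\mathcal P$ for every $s$.

Let $\psi_I\le\infty$ be any available upper bound on $\sup_x\|F^{(I)}(x)\|_\infty$, such as the one in [15] or [14]. Put
$$\varphi^{(I)}_j=\min\Big\{\psi_I,\ \max_{p\in\mathcal P}\sqrt{p^{(I)}_j}\Big\},\qquad r^{(I)}_j=\max_{q\in\mathcal Q}\sqrt{q^{(I)}_j}.$$

**Definition 4 (Global curvature bound).**
$$\widehat K=h\max_{p\in\mathcal P,\ q\in\mathcal Q}\ \sum_{I,j}\min\Big\{\varphi^{(I)}_jq^{(I)}_j,\ \ r^{(I)}_j\sqrt{p^{(I)}_jq^{(I)}_j}\Big\}.$$

The objective is concave, and this is again a semidefinite program.

To compare with earlier work, let $\ell_I$ and $\tilde\ell_I$ be Lipschitz bounds for $z^{(I)}$ and $a^{(I)}$, with $\tilde\ell_0=1$. They may come from the product of norms, from LipLT [7], or from LipSDP with diagonal multipliers [8]. Let $T^{(I)}$ be the diagonal matrix of the row norms of $W^{(I)}$, and put
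$$X_I=\psi_I\,\ell_I^2,\qquad Y_I=\tilde\ell_{I-1}^{\,2}\,\|T^{(I)}W^{(I)}\|\,\|w\|\prod_{J=I+1}^{L-1}g\|W^{(J)}\|.$$
Theorem 4 of [15] and its refinement in Section 5.2 of [14] have the form $h\sum_IX_I$. Unrolling the recursion of [5], with its sharpest estimate for layers $x\mapsto\sigma(Wx+b)$, gives $h\sum_IY_I$.

**Theorem 2.** *The bound $\widehat K$ has the following properties.*

*(a) $\|\nabla^2f(x)\|\le\widehat K$ for all $x$, and $\bar\kappa\le\widehat K$.*

*(b) $\widehat K\le h\sum_I\min\{X_I,Y_I\}$.*

*(c) $\widehat K\le7\cdot8^{L-2}N^{1/3}K^*$.*

The proof is in Appendix A.5.

In [14], each neuron has its own bounds on $\sigma'$ and $\sigma''$, valid on a convex region. These can be used neuron by neuron in Definitions 2–4. The proofs of (2), of (a), and of the comparison with $X_I$ then apply on that region, with $h\psi_I$ replaced by a bound on $\max_jh_j|F^{(I)}_j|$. So the local multi-layer bound of [14] is dominated as well.

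## 6. Limits of second-order certification

**Theorem 3.**

*(a) For every $L\ge2$ and $\delta>0$, there is $\varepsilon>0$ such that it is NP-hard to compute $d(\eta)$ within $\varepsilon$ for $L$-layer softplus networks with $\eta m^*\le1+\delta$.*

*(b) Assume ETH, and let $C$ be any constant. No polynomial-time algorithm maps every three-layer tanh network to a number $K$ with $m_f\le K\le CK^*$.*

The proof is in Appendix A.6. By (a), the factor $2\cdot8^{L-2}$ in the range of Theorem 1 cannot be replaced by any constant below one, unless P = NP.

By (b), the ratio in Theorem 2(c) cannot be made constant. Since $m^*\le K^*$, part (b) also excludes a computable global bound with $m_f\le K\le Cm^*$. This is what CRC would need in order to match Theorem 1. There is no conflict between the two theorems, because we compute $\kappa(u)$ at one point and never compute $\bar\kappa$.

## 7. Comparison with existing certificates

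We give three examples, each with $L=3$, in which the improvement is by an unbounded factor.

### 7.1 The gain in the range of multipliers grows with the width

Take tanh and zero hidden biases. Let $k$ be a power of two, let $N=k^2$, and let $H$ be the orthogonal $k\times k$ Sylvester–Hadamard matrix. Put
$$W^{(1)}=\mathbf I_k\otimes(\mathbf 1_k/\sqrt k),\qquad W^{(2)}=\mathbf I_k\otimes H,\qquad w=\mathbf 1_N/\sqrt k.$$
Then $\ell_1\ge1$ and $\psi_1\ge\|F^{(1)}(0)\|_\infty=1$, so $X_1\ge1$. Also $Y_1=k^{-1/2}\cdot k^{1/2}=1$. Each earlier bound is therefore at least $h$.

At any $u$, each block of $F^{(1)}(u)$ has Euclidean norm at most $1$, and hence $\ell_1$ norm at most $\sqrt k$. In block $i$ we have $q_j^{(1)}=\|V_i\|^2/k$. The first layer thus contributes at most $h/\sqrt k$ to $\kappa(u)$. So does the second, since $\sum_jq_j^{(2)}\le1$. Hence $\bar\kappa\le2hN^{-1/4}$.

### 7.2 The global bound improves on the earlier ones

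Take tanh, zero hidden biases, $W^{(1)}=\operatorname{diag}(1,t)$, $W^{(2)}=\operatorname{diag}(1,t^{-2})$ and $w=(1,1)^T$, with $t\ge1$. Then $X_1,Y_1\ge t^2$, so each earlier bound is at least $ht^2$.

On the other hand, $\varphi^{(1)}\le(1,t^{-2})$ and $\varphi^{(2)}\le(1,1)$. This gives $\sum_j\varphi^{(I)}_jq^{(I)}_j\le\|V\|_F^2$ for both layers, so $\widehat K\le2h$.

### 7.3 ARC can exceed CRC run with the exact curvature

Take softplus and $u\ge0$, and put
$$f(x)=\sigma(-\sigma(x))-\sigma(-\sigma(u)),\qquad x^{(0)}=u-2.$$
With $\theta=\sigma'(-\sigma(u))$, we have $\kappa(u)=\theta/4$ and $-f'(u)=\theta\sigma'(u)\ge\theta/2$. Theorem 1(b) applies with $\eta=2/|f'(u)|$ and certifies the exact radius $2$.

The function $f$ is bounded and nonconstant, so $m_f>0$, and $m_f$ does not depend on $u$. For $0\le\eta\le1/m_f$ we have $d(\eta)\le f(x^{(0)})/m_f$, which tends to $0$ as $u\to\infty$. So CRC tends to zero with any valid global curvature bound.

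## 8. Conclusion

Verifying curvature at one point gives a certificate whose range of multipliers is optimal up to a factor depending only on the depth. Under ETH, global curvature bounds cannot achieve this, although they can come within $O(N^{1/3})$ at fixed depth.

The results are theoretical, and the semidefinite programs cost more than the power iterations of [15]. The guarantees concern the range of multipliers relative to the worst case over biases. They do not bound the ratio of ARC to $R^*$. We claim no pointwise comparison with the input-dependent constants of [5] or with [6], although any constant satisfying (2) at $u$ can be used in Theorem 1(a) and (b). Whether the dependence on the depth must be exponential remains open.

# Appendix

## A. Proofs

### A.1 Proof of Theorem 1

The proof uses Lemmas 1–3, whose proofs do not depend on it. By (2), for all $x$,
$$\Phi_\eta(x)\ge\Phi_\eta(u)+\nabla\Phi_\eta(u)^T(x-u)+\tfrac12(1-\eta\kappa(u))\|x-u\|^2.\tag{6}$$

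**(a)** Minimize the right side of (6) over $x$.

**(b)** By (6), $u$ minimizes $\Phi_\eta$. If $\|x-x^{(0)}\|\le\|u-x^{(0)}\|$, then $\Phi_\eta(x)\ge\Phi_\eta(u)$ forces $f(x)\ge f(u)$. If $f(x)=f(u)=0$, it forces $\|x-x^{(0)}\|\ge\|u-x^{(0)}\|$.

**(c)** Fix $u$, $q\in\mathcal Q$ and $I$. Apply (5) with $\lambda_j=\omega(F^{(I)}_j(u))$, and let $(s,v)$ attain the maximum. Replace the slopes of $s$ above layer $I$ by the slopes at $u$. This leaves $B^{(I)}(s)$ unchanged and makes $F^{(I)}(s)=F^{(I)}(u)$. Lemma 3 now gives
$$\sum_j\omega(F^{(I)}_j(u))\,q^{(I)}_j\le\gamma_I^2\,m^*.$$
Summing over $I$ proves the bound, since $\sum_I\gamma_I^2\le\frac\pi2\cdot\frac87\cdot8^{L-2}<2\cdot8^{L-2}$.

Letting $x\to u$ in (2) gives $\nabla^2f(u)\succeq-\kappa(u)\mathbf I$. So $\Phi_\eta$ is convex when $\eta\bar\kappa\le1$. Any minimizer $u$ is then stationary and satisfies $\eta\kappa(u)\le1$.

**(d)** We use the ellipsoid method [9]. It minimizes an efficiently computable convex Lipschitz function over a convex body to accuracy $\delta$, given a separation oracle and inner and outer balls. Its running time is polynomial in the size of these data and in $\log(1/\delta)$.

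The Gram matrices in Definition 2 form such a body after we delete, layer by layer, the neurons whose incoming weights all vanish. Products of norms give an outer ball. For an inner ball, take mutually orthogonal rows whose norms decrease sufficiently fast, at a geometric rate, from one layer to the next. This Gram matrix is positive definite, strictly feasible and of polynomial bit length. The same argument covers $\mathcal P$.

Let $\Lambda$ be the product-of-norms Lipschitz bound for $f$. Every minimizer of $\Phi_\eta$ is stationary, so it lies within $\eta\Lambda$ of $x^{(0)}$. Put $\delta=\varepsilon^2/(4(1+\eta\widehat K))$. The algorithm has three steps.

1. Run the ellipsoid method on $\Phi_\eta$ over that ball, for the number of steps that guarantees accuracy $\delta$ in the convex case. Call the best point found $u$.
2. Compute $k$ with $\kappa(u)\le k\le\kappa(u)+\varepsilon/(2\eta)$.
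3. If $\eta k\ge1$, return $-\infty$. Otherwise return the bound in (a) with $k$ in place of $\kappa(u)$, rounded down by at most $\varepsilon/2$.

The output is at most $d(\eta)$ by (a), whether or not $\Phi_\eta$ is convex.

Suppose that $\eta\bar\kappa\le1-\varepsilon$. Then $\Phi_\eta$ is convex, so $\Phi_\eta(u)-d(\eta)\le\delta$. Also $1-\eta k\ge\varepsilon/2$. By Theorem 2(a), which is proved independently, $\nabla\Phi_\eta$ is $(1+\eta\widehat K)$-Lipschitz. Comparing $u$ with one gradient step from $u$ gives
$$\|\nabla\Phi_\eta(u)\|^2\le2(1+\eta\widehat K)\,\delta=\varepsilon^2/2.$$
The subtracted term in step 3 is therefore at most $\varepsilon/2$, and the output is at least $d(\eta)-\varepsilon$. ∎

### A.2 Proof of Lemma 1

Write $F^{(I)}=F^{(I)}(u)$ and $y^{(I)}=a^{(I)}(x)-a^{(I)}(u)$, so that $\Delta^{(I)}=W^{(I)}y^{(I-1)}$. Taylor's theorem for $\sigma$ gives
$$y^{(I)}_j=\sigma'(z^{(I)}_j(u))\,\Delta^{(I)}_j+\tfrac12e^{(I)}_j(\Delta_j^{(I)})^2,\qquad e^{(I)}_j\in[h_L,h_U].$$
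Multiply by $F^{(I)}_j$, sum over $j$, and use the recursion for $F^{(I-1)}$:
$$\langle F^{(I)},y^{(I)}\rangle=\langle F^{(I-1)},y^{(I-1)}\rangle+\tfrac12\sum_jF^{(I)}_je^{(I)}_j(\Delta^{(I)}_j)^2.$$
The sum over $I$ telescopes. Its end terms are $\langle F^{(L-1)},y^{(L-1)}\rangle=f(x)-f(u)$ and $\langle F^{(0)},y^{(0)}\rangle=\nabla f(u)^T(x-u)$.

For the second claim, the mean value theorem gives $y^{(I)}_j=s^{(I)}_j\Delta^{(I)}_j$ with $s^{(I)}_j\in[\alpha,\beta]$. The claim follows by induction on $I$. ∎

### A.3 Proof of Lemma 2

Grothendieck's inequality states that for any real matrix $(G_{kj})$ and any vectors $y_k,x_j$ in the unit ball of a Euclidean space,
$$\sum_{k,j}G_{kj}\langle y_k,x_j\rangle\le K_G\max_{\delta_k,\epsilon_j\in\{\pm1\}}\sum_{k,j}G_{kj}\delta_k\epsilon_j.$$

Let $E_I(\lambda)$ be the maximum on the right side of (4). We prove (4) by induction on $I$, for all $\lambda\ge0$ at once. For $0\le J<I$, put
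$$M_J=c^{\,I-J-1}\,W^{(I)}W^{(I-1)}\cdots W^{(J+1)}.$$
Unrolling Definition 2 gives
$$Z^{(I)}=M_0V+\sum_{J=1}^{I-1}M_JU^{(J)}.\tag{7}$$
We bound the weighted sum of row norms for each term.

**The input term.** The matrix $M_0$ is $B^{(I)}$ for the constant pattern $c$. Let $\xi$ be a standard Gaussian vector. Then
$$\sqrt{2/\pi}\,\sum_k\lambda_k\|(M_0V)_k\|=\mathbb E\sum_k\lambda_k|(M_0V\xi)_k|\le E_I(\lambda)\,\mathbb E\|V\xi\|\le E_I(\lambda).$$
This term contributes at most $\gamma_1E_I(\lambda)$, which also settles the case $I=1$.

**The term of layer $J$.** Write $M=M_J$ and $U^{(J)}_j=\tau\|Z^{(J)}_j\|\,x_j$ with $\|x_j\|\le1$. Choose unit vectors $y_k$ with $\|(MU^{(J)})_k\|=\langle y_k,(MU^{(J)})_k\rangle$. Apply Grothendieck's inequality to $G_{kj}=\tau\lambda_kM_{kj}\|Z_j^{(J)}\|$. It gives a sign vector $\delta$ such that
$$\sum_k\lambda_k\|(MU^{(J)})_k\|\le K_G\sum_j\mu_j\|Z^{(J)}_j\|,\qquad\mu=\tau\,\big|M^T(\delta\odot\lambda)\big|,$$
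where $\odot$ and $|\cdot|$ act entrywise. By induction, the right side is at most $K_G\gamma_JE_J(\mu)$.

We claim that $E_J(\mu)\le E_I(\lambda)$. Fix $s$ and $\|v\|\le1$, and put $z=B^{(J)}(s)v$. For a suitable sign vector $\epsilon$,
$$\sum_j\mu_j|z_j|=(\delta\odot\lambda)^TM\operatorname{diag}(\tau\epsilon)\,z.$$
Let $s^\pm$ agree with $s$ below layer $J$, equal $c\pm\tau\epsilon$ in layer $J$, and equal $c$ above it. These are slope patterns, and $B^{(I)}(s^\pm)v=M\operatorname{diag}(c\pm\tau\epsilon)z$. Hence
$$\sum_j\mu_j|z_j|=\tfrac12(\delta\odot\lambda)^T\big(B^{(I)}(s^+)v-B^{(I)}(s^-)v\big)\le E_I(\lambda),$$
which proves the claim.

**Summing the terms.** By (7) and the triangle inequality,
$$\sum_k\lambda_k\|Z_k^{(I)}\|\le\Big(\gamma_1+K_G\sum_{J=1}^{I-1}\gamma_J\Big)E_I(\lambda)=\gamma_IE_I(\lambda).$$
This is (4).

For (5), let $S=\sum_j\lambda_jq_j^{(I)}$. Apply (4) with the weights $\lambda_j\sqrt{q^{(I)}_j}$, and then the Cauchy–Schwarz inequality. For some $z=B^{(I)}(s)v$ with $\|v\|\le1$,
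$$S\le\gamma_I\sum_j\lambda_j\sqrt{q_j^{(I)}}\,|z_j|\le\gamma_I\sqrt S\,\Big(\sum_j\lambda_jz_j^2\Big)^{1/2}.$$
Rearranging gives (5). ∎

### A.4 Proof of Lemma 3

The first sum in the lemma does not depend on $s^{(I)}$. It is convex in each single slope of the other layers, because $\omega$ and the square are convex and nonnegative. We may therefore assume that all those slopes lie in $\{\alpha,\beta\}$. We may also assume that $\|v\|=1$.

There is a sequence $t_n$ with $\sigma'(t_n)\to\beta$ and $\sigma''(t_n)\to0$. To see this, let $t_n$ maximize $\sigma'(t)-\sqrt{1+t^2}/n$. A maximizer exists because $\sigma'$ is bounded. Stationarity gives $|\sigma''(t_n)|\le1/n$. Also $\sigma'(t_n)\ge\sigma'(t)-\sqrt{1+t^2}/n$ for every fixed $t$, so $\sigma'(t_n)\to\beta$. The same argument applies to $\alpha$.

By choosing the biases layer by layer, we can give the pre-activations at $x=0$ any values. Outside layer $I$, choose them so that $(\sigma',\sigma'')$ tends to $(s^{(J)}_j,0)$. In layer $I$, choose them so that $\sigma''$ tends to a value $e_j\in\{h_L,h_U\}$ with $F^{(I)}_j(s)\,e_j=-\omega(F^{(I)}_j(s))$.

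All the factors $B^{(J)}$ and $F^{(J)}$ in (1) stay bounded, so the terms with $J\ne I$ tend to zero. Therefore
$$-v^T\nabla^2f(0)\,v\ \longrightarrow\ \sum_j\omega(F^{(I)}_j(s))\,(B^{(I)}(s)v)_j^2.$$
The left side never exceeds $m^*$, which proves the first inequality.

For the second, apply the first to $f$ and to $-f$. Both right sides are at most $K^*$. Add the two inequalities and use $h|t|\le\omega(t)+\omega(-t)$. ∎

### A.5 Proof of Theorem 2

We drop the layer index where it is clear.

**(a)** Fix $x$ and take $p_j=F_j(x)^2$, which lies in $\mathcal P$. For $q\in\mathcal Q$ we have $|F_j(x)|\le\varphi_j$ and $\sqrt{q_j}\le r_j$. Hence
$$|F_j(x)|\,q_j\le\min\{\varphi_jq_j,\ r_j\sqrt{p_jq_j}\},$$
and so $h\sum_{I,j}|F_j^{(I)}(x)|\,q_j^{(I)}\le\widehat K$. This bounds $\kappa(x)$ by Definition 3, and it bounds $\|\nabla^2f(x)\|$ by (1) and (3).

**(b)** We first check that every signal satisfies $\|Z^{(I)}\|_F\le\ell_I$ and $\|A^{(I)}\|_F\le\tilde\ell_I$. For every real $t$, Definition 2 gives
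$$\|A_j-tZ_j\|\le(|c-t|+\tau)\|Z_j\|=\max(|\beta-t|,|t-\alpha|)\,\|Z_j\|.\tag{8}$$

- *Product of norms.* Use (8) with $t=0$, together with $\|MA\|_F\le\|M\|\|A\|_F$.
- *LipLT.* This bound subtracts a linear part from each activation and unrolls the network as in (7). It then uses only the scalar form of (8), the triangle inequality and operator norms. Each step holds for signals in the Frobenius norm.
- *LipSDP.* A feasible point with value $\ell$ gives multipliers $t_j\ge0$ such that
$$\|\text{output}\|^2-\ell^2\|a^{(0)}\|^2\le\sum_{\text{neurons }j}t_j(a_j-\alpha z_j)(a_j-\beta z_j)$$
for arbitrary vectors $a^{(J)}$, with $z^{(J)}=W^{(J)}a^{(J-1)}$. Sum this over the columns of the signal. The right side becomes $\sum_jt_j(\|U_j\|^2-\tau^2\|Z_j\|^2)\le0$.

Now fix $I$, $p$ and $q$. The first entries of the minimum in Definition 4 satisfy
$$\sum_j\varphi_jq_j\le\psi_I\|Z^{(I)}\|_F^2\le X_I.$$
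For the second entries, note that $r_j\le\|W^{(I)}_j\|\,\tilde\ell_{I-1}$. Therefore
$$\Big(\sum_jr_j^2q_j\Big)^{1/2}\le\tilde\ell_{I-1}\|T^{(I)}W^{(I)}A^{(I-1)}\|_F\le\tilde\ell_{I-1}^{\,2}\,\|T^{(I)}W^{(I)}\|.$$
The product of norms for the backward chain gives $(\sum_jp_j)^{1/2}\le\|w\|\prod_{J=I+1}^{L-1}g\|W^{(J)}\|$. By Cauchy–Schwarz, $\sum_jr_j\sqrt{p_jq_j}\le Y_I$. So layer $I$ contributes at most $h\min\{X_I,Y_I\}$.

**(c)** Fix $I$ and put
$$\Theta_I=\max_{p\in\mathcal P,\ q\in\mathcal Q}\sum_j\sqrt{p_j}\,q_j.$$
Since $p$ and $q$ vary independently, $\varphi_jr_j^2\le\Theta_I$ for every $j$. The inequality $\min\{a,b\}\le a^{1/3}b^{2/3}$ and Hölder's inequality give
$$\sum_j\min\{\varphi_jq_j,\ r_j\sqrt{p_jq_j}\}\le\sum_j(\varphi_jr_j^2)^{1/3}\big(\sqrt{p_j}\,q_j\big)^{2/3}\le N^{1/3}\Theta_I.$$

Take $p,q$ attaining $\Theta_I$. Apply (4) to the backward chain at level $L-I$, with weights $q_j$. Then apply (5) to the forward chain. For some patterns $s,s'$ and some $\|v\|\le1$,
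$$\Theta_I\le\gamma_{L-I}\sum_j|F^{(I)}_j(s)|\,q_j\le\gamma_{L-I}\,\gamma_I^2\sum_j|F_j^{(I)}(s)|\,(B^{(I)}(s')v)_j^2.$$
The two patterns enter through disjoint sets of layers, so we can merge them into one. Lemma 3 yields
$$h\Theta_I\le2\gamma_{L-I}\gamma_I^2K^*\le2(\pi/2)^{3/2}\,8^{(L+I-3)/2}K^*.$$
Summing the geometric series over $I\le L-1$ gives
$$\widehat K\le\frac{2(\pi/2)^{3/2}}{1-8^{-1/2}}\,8^{L-2}N^{1/3}K^*\le7\cdot8^{L-2}N^{1/3}K^*.\qquad∎$$

### A.6 Proof of Theorem 3

**(a)** We may assume that $\delta$ is rational. Put $\eta=2(1+\delta)$ and $x^{(0)}=0$. We reduce from positive 1-in-3 SAT, which is NP-complete [13].

Given an instance with $n-1$ variables, let $\mathcal E\subseteq\mathbb R^n$ be defined by the equations $y_i+y_j+y_k+y_n=0$, one for each clause $\{i,j,k\}$. The instance is satisfiable exactly when $\mathcal E$ contains a sign vector. Let $\Pi$ be the orthogonal projector onto $\mathcal E$, a rational matrix computable in polynomial time. Define
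$$f_2(x)=n(\eta+3)-\sum_{j=1}^n\big[\sigma((\Pi x)_j)+\sigma(-(\Pi x)_j)\big].$$
Let $f$ be obtained by applying $\sigma$ to $f_2$ a total of $L-2$ times. This is an $L$-layer network with $f(0)>0$.

For any biases, $\nabla^2f_2\succeq-\frac12\mathbf I$, since $0\le\sigma''\le\frac14$. Composition with a convex, increasing, 1-Lipschitz function preserves this inequality. Hence $m^*\le\frac12$ and $\eta m^*\le1+\delta$. Moreover, $t\le\sigma(t)\le t+e^{-t}$ gives
$$f_2\le f\le f_2+Le^{-f_2}.$$

Let $\chi(t)=t^2/2-\eta(\sigma(t)+\sigma(-t))$, so that $\chi'(t)=t-\eta\tanh(t/2)$. As $\eta>2$, the function $\chi$ has exactly two minimizers $\pm t_*$, with $0<t_*<\eta$. Since $\chi$ is coercive, there is $\Gamma>0$, depending only on $\eta$, such that $\chi(t)\ge\chi(t_*)+\Gamma$ whenever $\big||t|-t_*\big|\ge t_*/2$. Put $d_0=\eta n(\eta+3)+n\chi(t_*)$.

Suppose that $\mathcal E$ contains a sign vector $y$. Since $\sigma(t)+\sigma(-t)\le|t|+2$, we have $f_2(t_*y)\ge n$. Therefore
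$$d(\eta)\le\Phi_\eta(t_*y)\le d_0+\eta Le^{-n}.$$

Suppose that it contains none. Then each $y\in\mathcal E$ has a coordinate with $\big||y_j|-t_*\big|\ge t_*/2$. Otherwise the four signs in each equation would have an even sum of absolute value below $2$, and $\operatorname{sign}(y)$ would lie in $\mathcal E$. Using $\|x\|\ge\|\Pi x\|$ and $f\ge f_2$, we get
$$d(\eta)\ge d_0+\Gamma.$$

For large $n$, an estimate of $d(\eta)$ within $\Gamma/4$ separates the two cases.

**(b)** Barak et al. [2, Theorems 2.5 and 9.4] proved that, under ETH, no polynomial-time algorithm approximates $\|A\|_{2\to4}=\max_{\|v\|=1}\|Av\|_4$ within a constant factor. Take a nonzero $A\in\mathbb Q^{n\times n'}$, scaled so that its largest entry has absolute value $1$. Put $\nu=\|A\|_{2\to4}^2\ge1$.

Let $S\in\{\pm1\}^{M\times n}$ be a matrix whose uniformly random row has unbiased, 4-wise independent entries. Such a matrix with $M=O(n^2)$ can be built in polynomial time [1]. Its columns sum to zero, and $S^TS=M\mathbf I$. For a random row index $k$ we have $\mathbb E(Sy)_k^2=\|y\|^2$ and $\mathbb E(Sy)_k^4\le3\|y\|^4$. Hölder's inequality then gives
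$$\|Sy\|_1/M\ge\|y\|/\sqrt3.\tag{9}$$

With $\sigma=\tanh$ and $\epsilon=1/(500n)$, define a three-layer network on $(x,\xi)\in\mathbb R^{n'}\times\mathbb R^M$ by
$$f(x,\xi)=\frac1{\epsilon M}\sum_{k=1}^M\sigma\Big(\epsilon\sum_{j=1}^nS_{kj}\,\sigma(A_jx+1)+\sigma(\epsilon\xi_k)\Big).$$

*Upper bound.* Take arbitrary biases, an arbitrary input and a unit direction $(v,v')$. Let $s\in[0,1]^M$ be the slopes in the second layer. Recall that $|\sigma'|,|\sigma''|\le1$. We split (1) into three groups of neurons.

- The $n$ first-layer neurons that read $x$ contribute $G=\sum_j(S^Ts/M)_j\,e_j\,(Av)_j^2$, where $e_j$ is the value of $\sigma''$ at neuron $j$. Since $\|S^Ts/M\|\le1$, we have $|G|\le\nu$.
- The $M$ first-layer neurons that read $\xi$ contribute at most $\epsilon$ in absolute value.
- The second layer contributes at most $2\epsilon(\|Av\|^2+1)\le2\epsilon(n\nu+1)$ in absolute value.

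The last two groups total at most $5\epsilon n\nu=\nu/100$. Hence $K^*\le1.01\,\nu$.

*Lower bound.* Now use the stated biases. Take $x=0$, $v'=0$, and a unit vector $v$ such that $y=((Av)_j^2)_j$ has norm $\nu$. Choose $\xi$ so that the $k$-th pre-activation of the second layer is $0$ if $(Sy)_k\ge0$, and $1/2$ otherwise. This is possible because tanh takes every value in $(-1,1)$, while the other summand has absolute value at most $1/500$.

Since $\sum_k(Sy)_k=0$, we get
$$s^TSy=\tfrac12\big(\sigma'(0)-\sigma'(\tfrac12)\big)\|Sy\|_1.$$
Here $\sigma'(0)-\sigma'(\frac12)>0.21$, and every $e_j$ equals $\sigma''(1)<-0.63$. By (9),
$$-G\ge\frac{0.63\cdot0.21}{2\sqrt3}\,\nu>0.038\,\nu.$$
Hence $m_f\ge0.028\,\nu$.

A number $K$ with $m_f\le K\le CK^*$ would thus satisfy $0.028\,\nu\le K\le1.01\,C\nu$. Its square root would approximate $\|A\|_{2\to4}$ within a constant factor, contradicting ETH. ∎
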